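\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\widehat{p}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{propo}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{Moving Particles out of order: the optimal parallel cost of ideal Multilevel Splitting, with application to probability and quantile estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Moving Particles method estimates a small probability $p=\PP[g(\X)>q]$ from a Poisson process generated by conditional sampling. Each particle makes about $L=\log 1/p$ successive moves, so the method takes at least $L$ rounds of sampling on average, however many cores are available.

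We show that the moves need not be made in order. With exact conditional sampling, the whole trajectory of $N\ge L$ particles can be generated on $n$ cores, with exactly the same law, in asymptotically $\max\{N(L+1)/n,\ L/\log(1+n)\}$ rounds plus a constant. For Gaussian or Weibull tails the second term can be dropped.

We then determine the minimax parallel cost of estimating $p$, with its leading constant, uniformly in $p$ and $n$. It is attained by a new unbiased estimator, which is cheaper than Moving Particles even on one core. We also obtain an exact parallel simulation of the TPA process for Gibbs distributions.
\end{abstract}
\begin{keyword}
Rare event simulation \sep Multilevel Splitting \sep Poisson process \sep Parallel complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

\paragraph{Context}
Let $\X$ be a random vector with law $\mu$ and let $g$ be a measurable function that is costly to evaluate. We assume throughout that the \emph{score} $Y=g(\X)$ has a continuous \textit{cdf}. The task is to estimate the probability $p>0$ of the failure domain $F=\{g>q\}$, or to estimate $q$ when $p$ is given. Multilevel Splitting \cite{au,cdfg} approaches $F$ through samples from the laws $\mu_y=\mu(\,\cdot\mid g>y)$. We write
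\[
\Lambda(y)=-\log\PP[Y>y],\qquad L=\Lambda(q)=\log 1/p .
\]

\paragraph{Methods based on a Poisson process}
Let a particle with score $y$ be replaced by a sample from $\mu_y$, repeatedly. The main theorem of Walter \cite[Theorems 1 and 2]{walter}, which builds on Guyader \textit{et al.} \cite{ghm}, states that $\Lambda$ maps the scores of $N$ such particles to a Poisson process of rate $N$. The number $M$ of scores below $q$ is thus Poisson with mean $NL$, and $(1-1/N)^M$ estimates $p$ without bias, with relative variance $e^{L/N}-1$. No unbiased function of the counts does better \cite{walter2}. A relative error $\delta$ requires $N\approx L/\delta^2$. The same process underlies nested sampling \cite{skilling} and the Tootsie Pop Algorithm (TPA) \cite{hs}.

\paragraph{Parallel algorithms}
Walter shares the particles among $n$ cores, so the speed-up stops at $n=N$. Replacing many particles at each level shortens a run but increases the variance \cite{blr}. Handley \textit{et al.} \cite[Section 5.4]{polychord} keep samples drawn at the current level for use at later levels. They report a speed-up of $N\log(1+n/N)$, which also ceases to be linear around $n=N$. Albert \cite{albert} points out that nested sampling leaves freedom in the order of generation, and that this could serve parallel computation. For Gibbs distributions, Harris \textit{et al.} \cite[Section 3]{hklyz} say that they know no efficient parallel simulation of TPA, and they use an approximation instead. To our knowledge, the best cost achievable by an arbitrary algorithm based on the laws $\mu_y$ has not been determined.

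\paragraph{Effective computing time}
Like the theorem we improve, our results concern the \emph{ideal case}. A \emph{draw at level $y$} returns a new independent sample from $\mu_y$, with its score. Following \cite{walter}, a conditional draw costs $T$ calls to $g$, a draw from $\mu=\mu_{-\infty}$ costs one call, and other operations are free. The integer $T\ge1$ is fixed, and all implicit constants depend only on $T$.

A \emph{slot} consists of one draw at any level, or of at most $T$ draws at level $-\infty$. A \emph{round} consists of at most $n$ slots. An algorithm chooses the levels of each round, its stopping time and its estimate as measurable functions of $q$, of its own random seed and of the scores returned so far. If it uses $R\ge1$ rounds, its effective computing time is $TR$. The Moving Particles algorithm satisfies
\begin{equation}\label{eq:old}
\E R\ \ge\ \max\{N(L+1/T)/n,\ L\}.
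\end{equation}

\paragraph{Main results}
We first strengthen Walter's theorem. The same Poisson process, together with the positions of the particles, can be generated with the term $L$ in \eqref{eq:old} replaced by $L/\log n$ for every continuous law, and by a constant for usual tails (Theorems \ref{th:one} and \ref{th:many}). For such tails the speed-up stays linear up to $n\approx NL$.

We then solve the underlying optimisation problem (Theorem \ref{th:minimax}). Put
\begin{equation}\label{eq:c}
\xi=1-\sqrt{1-1/T},\qquad L_T=\log(2/\xi),\qquad c(L)=2-\xi+(L-L_T)_+ .
\end{equation}
As $\delta\to0$, the smallest worst-case expected number of rounds in which an algorithm can reach relative error $\delta$ is
\[
(1+o(1))\max\left\{\frac{c(L)^2}{n\delta^2},\ \frac{L}{\log(1+n)}\right\}+O(1),
\]
uniformly in $n\ge1$ and $L\ge\max(1,L_T)$. Here $c(L)^2$ is strictly smaller than the constant $L(L+1/T)$ of Moving Particles. For $T=20$ and $p=10^{-6}$, the saving is $32\%$. All proofs are in the appendix.

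\section{Getting into the failure domain in parallel}

\subsection{Preliminaries}\label{sec:prelim}

An \emph{$N$-run from level $z$} is a sequence $(\X_m)_{m\ge1}$ in which $\X_{m+1}$ has law $\mu_{y_m}$ given the past. The \emph{current level} $y_m$ equals $z$ for $m<N$, and equals the $N$-th largest of $g(\X_1),\dots,g(\X_m)$ afterwards. The \emph{successive minima} of the run are $q_j=y_{N-1+j}$, $j\ge1$. For $z=-\infty$ this is Algorithm 2 of \cite{walter}.

An $N$-run interlaces $N$ independent $1$-runs, and $(\Lambda(q_j)-\Lambda(z))_j$ is a Poisson process of rate $N$ \cite{ghm,walter}. A run \emph{up to $z'\ge z$} stops as soon as $y_m>z'$. It then has $N+M$ points, where $M$ is Poisson with mean $N(\Lambda(z')-\Lambda(z))$. Its $N$ points above $z'$ form an iid sample of $\mu_{z'}$, independent of $M$, because a draw at a level below $z'$, conditioned to exceed $z'$, has law $\mu_{z'}$.

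Some bounds involve the regularity of the score. Let $\lambda\in[0,\infty]$ be the Lipschitz constant of $\Lambda$ on $(-\infty,q]$, and set
\[
\kappa=\lambda\,\E(q-Y)_+\in[0,\infty].
\]
For usual tails $\kappa=O(L)$; see Section \ref{sec:ex}. Algorithms \ref{al:one}--\ref{al:main} need to know neither $\kappa$ nor $L$.

\subsection{Ideal case}

\subsubsection{Move of one particle}

A Poisson process has independent restrictions to disjoint intervals, so these can be explored simultaneously. To keep the total work small, we subdivide an interval only when a point has just been found in it.

\begin{algo}[Branching move, with an integer parameter $b\ge1$]\label{al:one}\
\begin{itemize}
\item Generation $0$ consists of the interval $(-\infty,q]$.
\item While the current generation is not empty, treat all its intervals $(u,v]$ in parallel:
\begin{itemize}
\item draw $\X$ at level $u$;
\item if $g(\X)>v$, drop the interval;
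\item otherwise record $\X$, cut $(g(\X),v]$ into $b$ intervals of equal length, and put them in the next generation.
\end{itemize}
\end{itemize}
\end{algo}

The case $b=1$ is Walter's move of one particle.

\begin{theo}\label{th:one}
For every $b$, the recorded points, sorted by score, have the law of the points of a $1$-run from $-\infty$ that lie outside $F$. Their number $M$ is Poisson with mean $L$, and the algorithm makes $1+bM$ draws. If $b\ge2$, the number $D$ of generations needed to complete $N$ independent copies satisfies
\[
\E D\le 5+\frac{\log_+(NL\kappa)}{\log b}.
\]
\end{theo}

When $\kappa=O(L)$, doubling the work thus reduces the depth of one trajectory from $L$ to $O(\log L)$.

Theorem \ref{th:one} also gives the exact parallel simulation of TPA that is missing in \cite{hklyz}. Let $\mathcal H$ map a finite set to $\{0\}\cup[1,\bar{\mathcal H}]$, with $\bar{\mathcal H}\ge1$, and let $\mathcal Z(\beta)=\sum_\omega e^{\beta\mathcal H(\omega)}$. Fix $-\infty\le\beta_{\min}<\beta_{\max}<\infty$ with $L=\log(\mathcal Z(\beta_{\max})/\mathcal Z(\beta_{\min}))$ finite. TPA starts at $\beta_{\max}$ and moves from $\beta$ to $\beta-E/\mathcal H(\omega)$, where $\omega$ is a Gibbs sample at $\beta$ and $E$ is standard exponential. It stops on leaving $(\beta_{\min},\beta_{\max}]$.

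\begin{coro}\label{co:tpa}
One can simulate $N$ independent TPA trajectories exactly, using on average $N(1+2L)$ Gibbs samples and at most $5+\log_2(N\bar{\mathcal H}(L+2)^3)$ parallel stages of sampling.
\end{coro}

\subsubsection{Move of $N$ particles}

For many particles we can remove both the factor $b$ in the work and the need for regularity. We prepare the samples in advance and assemble the run afterwards. A \emph{stock} is a finite list $(s_j,\Z_j)$ with $s_1\le s_2\le\cdots$. Given the levels $s_j$ and the past of the run, the $\Z_j$ are independent with laws $\mu_{s_j}$.

\begin{algo}[Reading the next point $\X_{m+1}$ from a stock]\label{al:read}\
\begin{itemize}
\item While there is a first unread item $j$ and $s_j\le y_m$, read it. If $g(\Z_j)>y_m$, return $\X_{m+1}=\Z_j$.
\item If no item was returned, obtain $\X_{m+1}$ by a new draw at level $y_m$. We call this a \emph{stall}.
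\end{itemize}
\end{algo}

\begin{lemme}\label{le:stock}
Conditionally on the levels of the stock, Algorithm \ref{al:read} produces an exact $N$-run. If it stalls at level $y$, then fewer than $N$ items of the stock satisfy $s_j\le y<g(\Z_j)$.
\end{lemme}

This is the rejection rule of \cite{polychord}. The gain comes from spreading the stock over all future levels, just densely enough that stalls are rare and almost every item is accepted. We find these levels with a small pilot run. Pilot runs guide the allocation of samples in \cite{dns}, and Huber \cite{huber} builds a schedule from every $h$-th point of a pilot Poisson process, as we do here.

Take $N$ large and set
\[
r=\lceil\log N\rceil,\quad \eps=1/r,\quad \eta=\eps(1+\eps),\quad h=r^4,\quad N_0=r^5,\quad \bar n=\max(n,N).
\]
The pilot produces the successive minima below $q$ of an $N_0$-run from $-\infty$. Every $h$-th minimum is called a \emph{rung}. We denote the rungs by $a_1<\dots<a_J\le q$ and put $a_0=-\infty$. There are two pilots.

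\begin{description}
\item[Pilot A.] Let $k=\lceil\eps\bar n\rceil$, $\ell=\log(k/2N_0)$ and $I=\lfloor\ell/\eta\rfloor$. A \emph{step} makes $k$ draws at the current level of the pilot. It reads them with Algorithm \ref{al:read} until $I$ new rungs are found or the level exceeds $q$, and discards the rest. Steps are repeated until the level exceeds $q$.
\item[Pilot B.] Merge the scores of $N_0$ independent copies of Algorithm \ref{al:one} with $b=\lceil\bar n^{1/3}\rceil$.
\end{description}

The main algorithm has a \emph{full} version, which reproduces Walter's run, and a \emph{trimmed} version, used in Section \ref{sec:proba}. Their parameters are as follows, where $J'=(J-j_0)_+$.
\[
\begin{array}{l|cccc}
 & i_0 & j_0 & q^- & q^+\\ \hline
\text{full} & 0 & 0 & -\infty & q\\
\text{trimmed} & \lfloor r\log(1/\xi)\rfloor & \lfloor r\log2\rfloor & a_{\min(i_0,J')} & a_{J'}
\end{array}
\]

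\begin{algo}[Move of $N$ particles out of order]\label{al:main}\
\begin{itemize}
\item Run one of the pilots.
\item Make $w_0=\lceil(1+\eps)Ne^{(i_0+1)\eta}\rceil$ draws at level $-\infty$. Make $w_1=\lceil(1+\eps)N(e^\eta-1)\rceil$ draws at each rung $a_i$ with $i_0<i\le J'$.
\item Of the first $w_0$ draws, keep those with score above $q^-$, say $B^-$ of them, and assign them the level $q^-$. With the draws made at the rungs, they form the stock.
\item Read from the stock an $N$-run from $q^-$ up to $q^+$.
\end{itemize}
\end{algo}

With Pilot A the first two operations overlap. The draws at $-\infty$ join a queue after the first step, and those at $a_i$ join it once the rung $a_{i+j_0}$ is known. Slots that the pilot leaves free serve this queue. With either pilot, each stall takes a round of its own.

\begin{theo}\label{th:many}
Given the pilot and $B^-$, Algorithm \ref{al:main} returns an exact $N$-run from $q^-$ up to $q^+$. In particular, the full version has the same output law as Algorithm 2 of \cite{walter} stopped at $q$.

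Let $C=L+1/T$ for the full version and $C=c(L)$ for the trimmed one. For $N$ large enough, uniformly over $n\ge1$ and all continuous laws with $L\le N$,
\begin{align}
\text{with Pilot A,}\qquad \E R&\le\Bigl(1+O\Bigl(\frac{\log\log N}{\log N}\Bigr)\Bigr)\max\Bigl\{\frac{NC}{n},\ \frac{L}{\log\bar n}\Bigr\}+4;\label{eq:A}\\
\text{with Pilot B,}\qquad \E R&\le\Bigl(1+O\Bigl(\frac1{\log N}\Bigr)\Bigr)\frac{NC}{n}+\frac{3\log_+\kappa}{\log\bar n}+13.\label{eq:B}
\end{align}
\end{theo}

The condition $L\le N$ holds whenever Walter's estimator has relative variance at most $1$.

\subsection{Practical implementation}

In practice a draw at level $y$ is made by a Markov chain started in $\{g>y\}$. With Pilot A, every finite level used lies below a score already observed, so a starting point is available. Pilot B may ask for a level above all observed scores. One known point of $F$ then provides a starting point for every level.

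Suppose that each draw is, given the past, within total variation $\zeta$ of its target. Coupling the draws one at a time shows that the output law changes by at most $\zeta$ times the mean number of draws of the ideal algorithm. We make no further claim about inexact sampling.

\section{Application to the estimation of extreme probabilities}\label{sec:proba}

\subsection{Description of the estimator}

Conditional draws are poor value at both ends of a run. At the beginning, unconditional draws are $T$ times cheaper. At the end, a moved particle is likely to land in $F$ and then carries little information. The trimmed version therefore starts moving particles at a level exceeded with probability about $\xi$, and stops when about half of them are in $F$.

Let $N+M$ be the number of points of the trimmed run, and let $B^+$ be the number of its $N$ final particles in $F$. We define
\begin{equation}\label{eq:est}
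\p=\frac{B^-}{w_0}\,\Bigl(1-\frac1N\Bigr)^{M}\,\frac{B^+}{N}.
\end{equation}
The outer factors are the usual empirical proportions of splitting \cite{au,cdfg}. The point here is where the two cuts are placed.

\subsection{Statistical analysis of the estimator}

\begin{propo}\label{pr:var}
The estimator \eqref{eq:est} is unbiased. With either pilot, uniformly over $n$ and all continuous laws with $L\le N$,
\[
\frac{\operatorname{var}\p}{p^2}\le\exp\Bigl(\frac{c(L)+O(1/\log N)}{N}\Bigr)-1 .
\]
\end{propo}

\subsection{Comparison with arbitrary algorithms}

Let $\mathcal C(\bar L,\bar\kappa)$ be the class of problems, each consisting of a continuous law for $Y$ and a threshold $q$, with $L\le\bar L$ and $\kappa\le\bar\kappa$. The choice $\bar\kappa=\infty$ imposes no regularity. Call an algorithm \emph{$\delta$-accurate} if $\E(\p/p-1)^2\le\delta^2$ on the whole class. It may be biased, and it may use any real levels. Define
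\[
R^*(\bar L,\bar\kappa)=\inf_{\delta\text{-accurate algorithms}}\ \ \sup_{\mathcal C(\bar L,\bar\kappa)}\E R .
\]
There are two obstacles to speed. The first is that each slot carries a bounded amount of information.

\begin{propo}[Work]\label{pr:work}
If $\bar\kappa\ge\bar L\ge L_T$, then
\[
R^*(\bar L,\bar\kappa)\ge(1-11\sqrt\delta)\,\frac{c(\bar L)^2}{n\delta^2}.
\]
\end{propo}

The Cram\'er--Rao bound in \cite{walter} concerns the Poisson counts alone. Proposition \ref{pr:work} covers every way of choosing the levels.

The second obstacle is that useful levels must be discovered. The proof hides them in nested intervals that an algorithm uncovers only gradually, a device familiar from lower bounds in parallel optimisation \cite{nem}.

\begin{propo}[Depth]\label{pr:depth}
Let $H=\sum_{i=1}^{nT}1/i$. If $\bar L,\bar\kappa\ge1$, then
\[
R^*(\bar L,\infty)\ge(1-6\delta^2)\frac{\bar L-1}{H},\qquad
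R^*(\bar L,\bar\kappa)\ge\frac{1-6\delta^2}{3}\left\lfloor\min\Bigl\{\frac{\bar L-1}{H},\frac{\log\bar\kappa}{\log(2nT+2)}\Bigr\}\right\rfloor .
\]
\end{propo}

These bounds match those of Algorithm \ref{al:main}.

\begin{theo}\label{th:minimax}
As $\delta\to0$, uniformly in $n\ge1$ and $\bar\kappa\ge\bar L\ge\max(1,L_T)$,
\begin{align}
R^*(\bar L,\infty)&=(1+o(1))\max\Bigl\{\frac{c(\bar L)^2}{n\delta^2},\ \frac{\bar L}{\log(1+n)}\Bigr\}+O(1),\label{eq:m1}\\
R^*(\bar L,\bar\kappa)&=\Theta\Bigl(\frac{\bar L^2}{n\delta^2}+\frac{\min(\bar L,\log\bar\kappa)}{\log(1+n)}+1\Bigr).\label{eq:m2}
\end{align}
If moreover $\bar\kappa\le(\bar L/\delta)^A$ for some $A\ge1$, then
\begin{equation}\label{eq:m3}
R^*(\bar L,\bar\kappa)=(1+o(1))\frac{c(\bar L)^2}{n\delta^2}+O(A).
\end{equation}
All three upper bounds are attained by the unbiased estimator \eqref{eq:est}.
\end{theo}

\begin{rem}[Communication is necessary]\label{re:comm}
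The cores in \cite{walter} do not communicate, whereas ours do. Suppose that the cores work separately for a fixed number $R$ of rounds and pool their scores only at the end. If the result is $\delta$-accurate on $\mathcal C(\bar L,\infty)$, with $\bar L>1$, then
\[
(1-6\delta^2)(\bar L-1)\le2\log n+2R\log(2T).
\]
Without communication, order $\bar L$ rounds are thus needed unless $n$ is exponential in $\bar L$.
\end{rem}

\section{Application to the estimation of extreme quantiles}

Now $p$ is given and $q$ is unknown. The quantile estimator of \cite{walter} is $\widehat q=(q_{m-1}+q_m)/2$ with $m=\lceil NL\rceil$. Pilot A uses $q$ only to decide when to stop. We can therefore stop it after $J=\lceil(1+4\eps)rL\rceil$ rungs, build the stock of the full version, and read the run until $q_m$ is known.

\begin{coro}\label{co:quant}
This procedure returns $(q_1,\dots,q_m)$ with the law of the successive minima of an $N$-run from $-\infty$. For $1\le L\le N$ and $N$ large, it satisfies \eqref{eq:A} with $C=L+1/T$.
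\end{coro}

The law of $\widehat q$ is unchanged, so the gain in time costs nothing in bias or variance.

\section{Examples}\label{sec:ex}

\subsection{Regularity of usual scores}

For a standard Gaussian score and $q\ge0$, both $\lambda$ and $\E(q-Y)_+$ are at most $q+1$, and $q^2\le2L$. Hence $\kappa\le4L+2$. For a Weibull score, $\Lambda(y)=y_+^s$ with $s\ge1$, we get $\kappa\le sL$. Lognormal and Pareto scores reduce to these cases on replacing $g$ by $\log g$.

\subsection{Effective computing time}

The table gives the order of the number of rounds needed for an exact $N$-run, when $L\to\infty$ and $N\ge L$ is polynomial in $L$. The middle column is derived from the speed-up reported in \cite{polychord}.
\begin{center}
\begin{tabular}{l|ccc}
 & Walter \cite{walter} & Handley \textit{et al.} \cite{polychord} & Theorem \ref{th:many}\\ \hline
$n=N\log N$, any continuous law & $\ge L$ & $L/\log\log L$ & $L/\log L$\\
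$n=NL$, Gaussian score & $\ge L$ & $L/\log L$ & $1$
\end{tabular}
\end{center}

With few cores, the relevant quantity is the limiting cost ratio $c(L)^2/(L(L+1/T))$ between \eqref{eq:est} and Moving Particles. For $L\ge L_T$ it is below $1$: we have $c(L)=L+1-\log2$ if $T=1$, and $c(L)<L$ if $T\ge2$. For the value $T=20$ used in \cite{walter}, $c(L)\approx L-2.39$, which gives the following ratios.
\begin{center}
\begin{tabular}{l|ccc}
$p$ & $10^{-3}$ & $10^{-6}$ & $4.7\times10^{-11}$\\ \hline
cost ratio & $0.42$ & $0.68$ & $0.81$
\end{tabular}
\end{center}
The ratio tends to $1$ as $p\to0$. In that limit, the work of Moving Particles is therefore optimal to first order, while its depth is not.

\subsection{Perspectives}

The figures above are limits computed from the theorems, not simulation results. The pilot parameters were chosen to keep the proofs short and would need tuning at moderate $N$. The lower bounds concern algorithms that use the samples through their scores. They do not apply to meta-models that exploit the geometry of $g$.

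\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{th:one}]
Let $\Pi$ be a Poisson process on $\{g\le q\}$ with intensity $\nu(d\x)=e^{\Lambda(g(\x))}\mu(d\x)$. Since $\Lambda(Y)$ is standard exponential, $\nu(u<g\le v)=\Lambda(v)-\Lambda(u)$. We call this the \emph{mass} of $(u,v]$. The scores in $\Pi$ are almost surely distinct. The point of lowest score in $\{u<g\le v\}$ falls in $d\x$ with probability
\[
e^{-(\Lambda(g(\x))-\Lambda(u))}\nu(d\x)=\mu_u(d\x).
\]
Given this point, $\Pi$ is still Poisson with intensity $\nu$ on $\{g(\x)<g\le v\}$.

We may thus treat $(u,v]$ by recording that point if it exists, and dropping the interval otherwise. The intervals of a generation are disjoint. By induction, their outcomes are conditionally independent and have the law prescribed by Algorithm \ref{al:one}. Every unrecorded point of $\Pi$ has its score in a current interval, so each generation records a point as long as one remains. The recorded set is therefore $\Pi$, for every $b$. Comparison with $b=1$ proves the first assertion. Each recorded point creates $b$ intervals, so there are $1+bM$ draws.

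Let $Y_1$ be the first score drawn, and let $V_j\le L$ be the total mass of generation $j$. For $j\ge1$, each interval of generation $j$ has mass at most $\lambda(q-Y_1)_+b^{-j}$. An interval of mass $s$ has children with probability at most $s$, and their total mass is at most $s$. Hence $\E V_{j+1}\le L\kappa b^{-j}$. This also bounds the probability that generation $j+2$ is not empty. A union bound over the copies gives
\[
\E D\le3+\sum_{j\ge1}\min(1,NL\kappa b^{-j})\le5+\frac{\log_+(NL\kappa)}{\log b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:tpa}]
Put $v=\beta_{\max}-\beta$ and $y=v/(1+v)$, and let $q\le1$ correspond to $\beta_{\min}$. Define $\Lambda(y)=\log(\mathcal Z(\beta_{\max})/\mathcal Z(\beta))$ on $[0,q]$, and $\Lambda=0$ below $0$. A TPA move from $\beta$ ends below $\beta'<\beta$ with probability $\E_\beta e^{-(\beta-\beta')\mathcal H}=\mathcal Z(\beta')/\mathcal Z(\beta)$. It is thus a draw for $\Lambda$, if leaving the interval is read as a score above $q$. Algorithm \ref{al:one} does not use the value of such a score. Next,
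\[
\frac{d\Lambda}{dv}=\E_\beta\mathcal H\le\bar{\mathcal H}\,\PP_\beta[\mathcal H\ge1]\le\bar{\mathcal H}\min(1,e^{L-v}).
\]
Multiplying by $dv/dy=(1+v)^2$ gives $\kappa\le\lambda\le\bar{\mathcal H}(L+2)^2$. Apply Theorem \ref{th:one} with $b=2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:stock}]
The decision to read item $j$ depends only on the levels of the stock, the past of the run and the items already read. When it is read, $\Z_j$ therefore has conditional law $\mu_{s_j}$. Since $s_j\le y_m$, its law given acceptance is $\mu_{y_m}$. A stall also returns a point of law $\mu_{y_m}$. Summing over the possible origins of $\X_{m+1}$ proves the first claim.

At a stall at level $y=y_m$, every item with $s_j\le y$ has been read, at a level at most $y$. Those with $g(\Z_j)>y$ were thus accepted. By the definition of $y_m$, fewer than $N$ of $\X_1,\dots,\X_m$ have a score above $y_m$.
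\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
The pilot never uses the draws of the main stock. Given the pilot and $B^-$, the retained unconditional draws are iid with law $\mu_{q^-}$, and the other items are independent with their prescribed laws. Exactness follows from Lemma \ref{le:stock}.

For the time bounds we use two Chernoff inequalities. If $\Gamma_j$ is a sum of $j$ independent standard exponentials, then $\PP[|\Gamma_j/j-1|>\eps]\le2e^{-j\eps^2/4}$. If $U$ is a sum of independent Bernoulli variables with mean $\beta\ge s$, then $\PP[U<s]\le e^{-(\beta-s)^2/2\beta}$. We call a quantity \emph{negligible} if it is uniformly $O(N^{-A})$ for every fixed $A$.

\medskip\noindent\emph{1. The rungs.}
By Lemma \ref{le:stock} or Theorem \ref{th:one}, $\Lambda$ maps the minima of the pilot to a Poisson process of rate $N_0$ on $[0,L]$. For the analysis, extend this process to $[0,\infty)$. Let $t_i$ be its $(ih)$-th point, with $t_0=0$. Then $t_i=\Lambda(a_i)$ for $i\le J$, and $t_J\le L<t_{J+1}$. The gaps $t_i-t_{i-1}$ are iid with the law of $\Gamma_h/N_0$, of mean $\eps$.

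Let $\mathcal G$ be the event that the first $2rN+1$ gaps lie in $[\eps(1-\eps),\eta]$. Then $\PP[\mathcal G^c]\le(4rN+2)e^{-r^2/4}$, which is negligible. On $\mathcal G$ we have $t_{2rN+1}>N\ge L$, so $J\le2rN$.

If $M_0$ is the number of pilot minima below $q$, then $\eps J\le M_0/N_0$. Hence
\begin{equation}\label{eq:J}
\E[\eps J]\le L,\qquad \E(\eps J-L)_+\le\sqrt{L/N_0}\le\eps(L+1).
\end{equation}

\noindent\emph{2. Stalls.}
Condition on the extended pilot and assume $\mathcal G$. For $0\le i\le J'$, let $U_i$ count the draws of the second operation of Algorithm \ref{al:main} that are made at a level at most $a_i$ and satisfy $\Lambda(g(\Z))>t_{i+1}$. It is a sum of independent Bernoulli variables. Its mean $\beta_i$ satisfies
\[
\beta_i\ge w_0e^{-(i+1)\eta}\quad(i\le i_0),\qquad \beta_i\ge(\beta_{i-1}+w_1)e^{-\eta}\quad(i>i_0).
\]
By induction $\beta_i\ge(1+\eps)N$, so $\PP[U_i<N]\le e^{-\eps^2N/4}$.

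Consider a level $y\in[q^-,q^+]$, and let $i\le J'$ be the largest index with $a_i\le y$. Then $\Lambda(y)\le t_{i+1}$. All draws counted by $U_i$ thus belong to the stock and satisfy $s_j\le y<g(\Z_j)$. By Lemma \ref{le:stock}, the main run does not stall if every $U_i\ge N$.

Now consider the step of Pilot A that starts at $a_{dI}$. On $\mathcal G$, it reads only at levels $y$ with $\Lambda(y)\le t_{dI}+I\eta\le t_{dI}+\ell$. Given the past, the number of its $k$ draws with $\Lambda(g(\Z))>t_{dI}+\ell$ is binomial with mean $2N_0$. It is below $N_0$ with probability at most $e^{-N_0/4}$. Otherwise, on $\mathcal G$, the step does not stall.

The probability of any stall is therefore at most
\[
\PP[\mathcal G^c]+(2rN+1)\bigl(e^{-\eps^2N/4}+e^{-N_0/4}\bigr),
\]
which is negligible. The number of stalls is at most $N_0+M_0+N+M$, whose second moment is $O(N^4)$. By Cauchy--Schwarz, the mean number of stalls is negligible. It remains to bound the number $R'$ of other rounds.

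\medskip\noindent\emph{3. Size of the stock.}
The stock takes $S=\lceil w_0/T\rceil+w_1(J-i_0-j_0)_+$ slots, and $w_1=(1+O(\eps))\eps N$. In the full version, $w_0=(1+O(\eps))N$. In the trimmed version, $\eps(i_0+j_0)=L_T+O(\eps)$, and the identity $\xi(2-\xi)=1/T$ gives $w_0/T=(1+O(\eps))N(2-\xi)$. In both versions $L+1=O(C)$, so \eqref{eq:J} yields
\begin{equation}\label{eq:S}
\E S\le(1+O(\eps))NC.
\end{equation}

\noindent\emph{4. Scheduling with Pilot A.}
There are $D=\lfloor J/I\rfloor+1$ steps. Since $\ell\ge\log\bar n-\log(2r^6)$,
\begin{equation}\label{eq:D}
\E D\le\frac{L}{\eps I}+1\le(1+O(\eps\log r))\frac{L}{\log\bar n}+1 .
\end{equation}
Each step occupies $\lceil k/n\rceil$ rounds and leaves $f=n\lceil k/n\rceil-k<n$ slots free. For large $N$ we have $I\ge i_0+j_0$ and $Iw_1\ge w_0\ge N$. The first step adds at most $2Iw_1$ slots to the queue. Each later step adds exactly $Iw_1$, except the last, which adds at most that many.

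If $f\le Iw_1$, the queue fills all free slots from the third step on. Slots are idle only in the first two steps and in the last round, so $R'\le(S+kD)/n+3$. When $n\le N$, we have $k\E D=O(\eps N(L+1))$. When $n>N$, we have $k\E D/n\le2\eps\E D$. In both cases \eqref{eq:S} and \eqref{eq:D} give \eqref{eq:A}.

If $f>Iw_1$, then $n>N$, so $k\le n$ and each step takes one round. Each step after the first can serve more slots than it adds. The queue thus never exceeds $2Iw_1<2n$, and $R'\le D+2$. Now \eqref{eq:D} gives \eqref{eq:A}.

\medskip\noindent\emph{5. Scheduling with Pilot B.}
A generation of $s$ intervals takes at most $s/n+1$ rounds. By Theorem \ref{th:one} and $N_0L\le N^2$,
\[
\E R'\le\frac{N_0(1+bL)}{n}+11+\frac{3\log_+\kappa}{\log\bar n}+\frac{\E S}{n}+1 .
\]
Here $N_0(1+bL)\le2r^5\bar n^{1/3}(L+1)$. This is $O(\eps N(L+1))$ if $n\le N^2$, and at most $4r^5n^{5/6}=o(n)$ otherwise. With \eqref{eq:S}, this proves \eqref{eq:B}.
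\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:var}]
Put $\sigma=\Lambda(q^-)$ and $\tau=L-\Lambda(q^+)$. By Theorem \ref{th:many} and Section \ref{sec:prelim}, given the pilot, $B^-$, $M$ and $B^+$ are independent. Their laws are $\mathrm{Bin}(w_0,e^{-\sigma})$, Poisson with mean $N(L-\sigma-\tau)$, and $\mathrm{Bin}(N,e^{-\tau})$. The conditional mean of $\p$ is thus $p$, and the conditional mean of $\p^2/p^2$ is
\[
Q=\Bigl(1+\frac{e^\sigma-1}{w_0}\Bigr)\,e^{(L-\sigma-\tau)/N}\,\Bigl(1+\frac{e^\tau-1}{N}\Bigr).
\]
On $\mathcal G$ we have $w_0\ge Ne^\sigma$, so
\[
N\log Q\le(1-e^{-\sigma})+(L-\sigma-\tau)+(e^\tau-1).
\]
On $\mathcal G$ we also have $\tau\le(j_0+1)\eta=\log2+O(\eps)$. If $J'\ge i_0$, then $\sigma=\log(1/\xi)+O(\eps)$. Since $e^\tau-\tau$ is increasing, the right side is then at most $2-\xi+L-L_T+O(\eps)$. If $J'<i_0$, then $L-\sigma-\tau=0$ and $\sigma\le\log(1/\xi)+O(\eps)$, so it is at most $2-\xi+O(\eps)$. Hence $N\log Q\le c(L)+O(\eps)$ on $\mathcal G$.

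In all cases $Q\le e^{1+\sigma+\tau}$. Since $\sigma\le t_{i_0}$, we have $\E e^{3\sigma}\le(1-3/N_0)^{-hi_0}=O(1)$. Since $\tau\le t_{J'+j_0+1}-t_{J'}$ and the gaps are independent,
\[
\E e^{3\tau}\le\sum_{i\ge0}\E\bigl[\mathbf 1_{t_i\le L}\,e^{3(t_{i+j_0+1}-t_i)}\bigr]=(1+\E J)(1-3/N_0)^{-h(j_0+1)}=O(rN).
\]
By H\"older's inequality $\E[Q\mathbf 1_{\mathcal G^c}]$ is negligible, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:work}]
Write $c=c(\bar L)\ge1$ and $\rho=\sqrt\delta$. We may assume $\rho<1/11$. Fix a $\delta$-accurate algorithm with $\bar R=\sup\E R<\infty$.

\medskip\noindent\emph{1. A least favourable family.}
Let $s_1=\log(1/\xi)$ and $s_2=\bar L-\log2\ge s_1$. Define
\[
\varphi(t)=e^{t-s_1}\ \text{ on }[0,s_1],\qquad \varphi(t)=1\ \text{ on }[s_1,s_2],\qquad \varphi(t)=e^{t-s_2}\ \text{ on }[s_2,\bar L],
\]
and $\varphi=0$ beyond $\bar L$. Then $\int\varphi=c$. For $0\le s\le\bar L$,
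\begin{equation}\label{eq:info}
\mathcal I(s):=\int_s^\infty\varphi(t)^2e^{-(t-s)}\,dt=\varphi(s)(2-\varphi(s)),
\end{equation}
because both sides vanish at $\bar L$ and solve $\mathcal I'=\mathcal I-\varphi^2$. Thus $\mathcal I\le1$ everywhere, and $\mathcal I(0)=\xi(2-\xi)=1/T$.

For $0\le\theta\le\rho/c$, let $Y\ge0$ have hazard rate $\lambda_\theta=1-\theta\varphi\in[1-2\rho,1]$, and take $q=\bar L$. Then $L=\bar L-\theta c$ and $\kappa\le\bar L$, so this problem is in the class.

\medskip\noindent\emph{2. Information per slot.}
A negative level is equivalent to level $0$. For the score of a draw at level $s\ge0$, the Kullback--Leibler divergence between $\theta$ and $\theta'$ is
\[
\int_s^\infty\Bigl(\lambda_\theta\log\frac{\lambda_\theta}{\lambda_{\theta'}}-\lambda_\theta+\lambda_{\theta'}\Bigr)(t)\,e^{-\int_s^t\lambda_\theta}\,dt\ \le\ \frac{\gamma}{2}(\theta-\theta')^2\,\mathcal I(s),\qquad\gamma=\frac{e^\rho}{1-2\rho}.
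\]
We used $u\log(u/v)-u+v\le(u-v)^2/(2\min(u,v))$. By \eqref{eq:info}, either kind of slot contributes at most $\gamma(\theta-\theta')^2/2$.

Let $\pi_\theta$ be the density of the whole transcript, seed included, with respect to a dominating measure. Apply the chain rule to the first $\min(R,t)$ rounds and let $t\to\infty$. The divergence between $\pi_\theta$ and $\pi_{\theta'}$, in either direction, is at most $\gamma n\bar R(\theta-\theta')^2/2$. Since $(u-v)\log(u/v)\ge2(u-v)^2/(u+v)$,
\begin{equation}\label{eq:tri}
\int\frac{(\pi_\theta-\pi_{\theta'})^2}{\pi_\theta+\pi_{\theta'}}\le\frac{\gamma n\bar R}{2}(\theta-\theta')^2 .
\end{equation}

\noindent\emph{3. Conclusion.}
Let $W=e^{\bar L}\p$, $\psi(\theta)=e^{\theta c}$ and $m(\theta)=\E_\theta W$. Accuracy means that $\E_\theta(W-\psi(\theta))^2\le\delta^2\psi(\theta)^2$. Write
\[
m(\theta)-m(\theta')=\int(W-\psi(\theta))(\pi_\theta-\pi_{\theta'}).
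\]
Cauchy--Schwarz and \eqref{eq:tri} give
\[
|m(\theta)-m(\theta')|\le\bigl(\delta e^\rho+|\psi(\theta)-\psi(\theta')|\bigr)\sqrt{\gamma n\bar R}\;|\theta-\theta'| .
\]
Summing over finer and finer partitions of $[0,\rho/c]$, we obtain
\[
\delta e^\rho\sqrt{\gamma n\bar R}\;\frac\rho c\ \ge\ m(\rho/c)-m(0)\ \ge\ e^\rho(1-\delta)-(1+\delta)\ \ge\ \rho(1-3\rho).
\]
Therefore $n\bar R\delta^2/c^2\ge(1-3\rho)^2(1-2\rho)e^{-3\rho}\ge1-11\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:depth} and Remark \ref{re:comm}]
We may assume $\bar L>1$ and $6\delta^2<1$.

\medskip\noindent\emph{1. Random problems.}
Fix integers $K\ge1$ and $b\ge2$, and a real $\alpha\in(0,b]$. Let $\omega_1,\omega_2,\dots$ be iid uniform on $\{1,\dots,b\}$. Put $A_0=[0,1)$. Let $C_j$ be the left half of $A_j$. Cut the right half of $A_j$ into $b$ equal half-open intervals, and let $A_{j+1}$ be the one of index $\omega_{j+1}$.

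For $\theta\in\{0,1\}$, let $d\Lambda$ be the sum of three parts: a mass $\alpha$ spread uniformly on each of $C_0,\dots,C_{K-1}$, a mass $\theta$ spread uniformly on $A_K$, and Lebesgue measure on $[1,\infty)$. Take $q=1$. The law of $Y$ is continuous, with
\[
L=K\alpha+\theta,\qquad\kappa\le(2b)^K.
\]
Fix an algorithm that is $\delta$-accurate and has finite mean time on all these problems. Run it for $\theta=0$ and $\theta=1$ with the same seed and the same $\omega$. Realise the score of a draw at level $y$ as $\inf\{z:\Lambda(z)>\Lambda(y)+E\}$, with the same standard exponential $E$ in both runs. Reserve $nT$ such variables for round $t$. Their maximum $E_t^*$ has mean $H$.

\medskip\noindent\emph{2. What a draw reveals.}
Suppose that $y\notin A_i$ and $i'=i+\lfloor E/\alpha\rfloor<K$. If $y$ lies to the right of $A_i$, the score is $\max(y,1)+E$. If $y$ lies to its left, then $\Lambda(y)\le i\alpha$, and the score falls in $C_0\cup\dots\cup C_{i'}$. In both cases the score is determined by $y$, $E$ and $\omega_1,\dots,\omega_{i'}$, and does not depend on $\theta$.

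In the run with $\theta=0$, define $\Delta_0=0$. If $\Delta_{t-1}=K$ or $R<t$, put $\Delta_t=\Delta_{t-1}$. Otherwise let $i_t$ be the first index $i>\Delta_{t-1}$ such that $A_i$ contains no level of round $t$, and put
\[
\Delta_t=\min\bigl(K,\ i_t+\lfloor E_t^*/\alpha\rfloor\bigr).
\]
Let $\mathcal F_t$ be generated by the seed, the exponentials of the first $t$ rounds, $\Delta_t$ and $\omega_1,\dots,\omega_{\Delta_t}$. Two facts follow by induction on $t$.
\begin{itemize}
\item On $\{\Delta_t<K\}$, the first $t$ rounds are determined by $\mathcal F_t$ and coincide in the two runs.
\item For a fixed seed and fixed exponentials, $\Delta_t$ is a stopping time of $(\omega_j)$. Given $\mathcal F_t$, the later $\omega_j$ are thus iid uniform.
\end{itemize}
A round has at most $n$ finite levels. Given $\mathcal F_{t-1}$, on $\{\Delta_{t-1}<K,\ R\ge t\}$, each of them lies in $A_{\Delta_{t-1}+j}$ with probability at most $b^{-j}$. The conditional mean of $i_t-\Delta_{t-1}$ is thus at most $1+n/(b-1)$. Summing over $t$,
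\begin{equation}\label{eq:prog}
\E\Delta_R\le\Bigl(1+\frac n{b-1}+\frac H\alpha\Bigr)\E R .
\end{equation}

\noindent\emph{3. Conclusion.}
On $\{\Delta_R<K\}$ both runs return the same $\p$. With $z=e^{K\alpha}\p$, their squared relative errors sum to
\[
(z-1)^2+(ez-1)^2\ge\frac{(e-1)^2}{1+e^2}>\frac13 .
\]
Hence $\PP[\Delta_R<K]\le6\delta^2$. By \eqref{eq:prog}, for some value of $\omega$,
\[
\E R\ge\frac{(1-6\delta^2)K}{1+n/(b-1)+H/\alpha}.
\]
For the first bound, take $b=2$ and $\alpha=(\bar L-1)/K$, and let $K\to\infty$. For the second, take $b=nT+1$ and $\alpha=H$, and let $K$ be the integer part in the statement. There is nothing to prove if it is $0$.

For Remark \ref{re:comm}, take $b=2$ and $\alpha=(\bar L-1)/K$. Define $\Delta_t^{(j)}$ separately for each core $j$, as for a one-core algorithm. The pooled outputs coincide unless $\max_j\Delta^{(j)}_R=K$, so
\[
(1-6\delta^2)K\le2nR+\frac1\alpha\E\max_{j\le n}\sum_{t\le R}E^*_{t,j}.
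\]
The $E^*_{t,j}$ are independent maxima of $T$ exponentials, so $\E e^{E^*_{t,j}/2}\le2T$. By Jensen's inequality the expectation above is at most $2\log(n(2T)^R)$. Multiply by $\alpha$ and let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
Write $c=c(\bar L)$. Then $c\ge1$ and $c=\Theta(\bar L)$. Take
\[
N=\Bigl\lceil\Bigl(1+\frac{A_0}{\log(1/\delta)}\Bigr)\frac{c}{\log(1+\delta^2)}\Bigr\rceil=(1+o(1))\frac{c}{\delta^2},
\]
where $A_0$ is a large constant. For small $\delta$ we have $N\ge\max(\bar L,\delta^{-2})$. The function $c(\cdot)$ is nondecreasing, so Proposition \ref{pr:var} shows that \eqref{eq:est} is $\delta$-accurate. The upper bound in \eqref{eq:m1} follows from \eqref{eq:A}. That in \eqref{eq:m3} follows from \eqref{eq:B}, since $\log(\bar L/\delta)\le\frac32\log N$. That in \eqref{eq:m2} follows by using Pilot A if $\bar L\le\log\bar\kappa$, and Pilot B otherwise.

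Proposition \ref{pr:work} gives the lower bound in \eqref{eq:m3}. Together with Proposition \ref{pr:depth} and $R\ge1$, it gives that in \eqref{eq:m2}. For \eqref{eq:m1}, suppose first that $n\le1/\delta$. For small $\delta$ the first term of the maximum is then the larger, and Proposition \ref{pr:work} suffices. If $n>1/\delta$, then $H=(1+o(1))\log(1+n)$ uniformly, and the two propositions give the two terms.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:quant}]
Exactness follows from Lemma \ref{le:stock}. Now $J\le2rN$ is deterministic and $\eps J=(1+O(\eps))L$, so parts 3 and 4 of the proof of Theorem \ref{th:many} apply, with $D=\lceil J/I\rceil$. By part 2, a stall of the pilot, or of the main run at a level at most $a_J$, has negligible probability.

On $\mathcal G$ we have $t_J\ge(1+4\eps)(1-\eps)L\ge(1+2\eps)L$. The variable $\Lambda(q_m)$ has the law of $\Gamma_m/N$. It is therefore at most $(1+\eps)m/N<(1+2\eps)L$, except with probability at most $2e^{-\eps^2N/4}$. The run thus reads at a level above $a_J$ with negligible probability. There are $O(N^2)$ points in all, so the mean number of stalls is again negligible.
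\end{proof}

\end{document}
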